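\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{framed}

\def\reals{\mathbb{R}}
\def\obj{\mathcal{E}}
\def\res{\mathbf{e}}

\begin{document}
\title{Too many features lower the degree of a tensor machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Tensor Machine fits a polynomial by learning $r$ products of linear forms in each degree, under a weight-decay penalty of strength $\lambda$. Raising $r$ can only lower the minimum of the training objective, and overparametrization is usually expected to make that minimum easier to reach. We ask whether $r$ can be too large, and show that it can. For every dataset and every $p\ge3$, once $r$ is large and exceeds a constant multiple of $\lambda^{-p/(p-2)}(\ln r)^{p-1}$, gradient flow from a Gaussian initialization sends all features of degree at least $p$ to zero, \emph{whatever the variance of the initialization}. The exponent of $\lambda$ is sharp whenever degree $p$ is useful, and there are datasets on which the logarithmic factor is sharp too. We also identify what is learned. If $r=\lambda^{-\beta}$ with $\beta>1$ not a critical exponent, the flow first finds the least-squares polynomial of full degree, then forgets every degree above $2\beta/(\beta-1)$, and ends near the least-squares fit of the degrees that remain.
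\end{abstract}

\section{Introduction}

Products of random linear forms are a standard way to linearize a polynomial kernel~\cite{KK12}, but many of them are needed. Yang and Gittens~\cite{YG15} proposed to learn the linear forms. Their \emph{Tensor Machine} of degree $q$ and rank $r$ has $r$ such features in each degree from $2$ to $q$. It is fitted by local search on a nonconvex objective that penalizes the squared norm of the weights. The search starts from a Gaussian point whose variance is a tuning parameter. In their experiments a handful of features suffice, and the error falls or levels off as $r$ grows.

It is natural to suppose that the only price of a generous rank is computation. An unused feature can be set to zero at no cost, so the optimal value of the objective is nonincreasing in $r$. Extra random features also give local search more directions to try. If a small initialization is pulled to the origin by the penalty, one expects a larger one to cure the problem.

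\begin{framed}
\centerline{\textbf{Can a Tensor Machine have too many features?}}
Fix the data, the degree $q$ and the penalty $\lambda$, and tune the variance of the initialization as favorably as possible. Can increasing the rank make the trained machine worse? If so, at what rank does this happen, and which polynomial is learned?
\end{framed}

We answer this question for gradient flow on the squared loss. Each degree $p\ge3$ has a critical rank, equal to $\lambda^{-p/(p-2)}$ up to lower-order factors, beyond which every feature of that degree is lost. No choice of variance prevents this. The highest degrees are lost first, and a sufficiently wide machine always ends as a quadratic. Table~\ref{tab:stairs} shows the outcome for $q=5$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
\ rank $r=\lambda^{-\beta}$\ \ & \ $0<\beta<5/3$\ \ & \ $5/3<\beta<2$\ \ & \ $2<\beta<3$\ \ & \ $\beta>3$\ \ \\
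\hline
degree learned & 5 & 4 & 3 & 2\\
\hline
\end{tabular}
\medskip
\caption{As $\lambda\to0$, the trained quintic machine approaches the least-squares polynomial of the degree shown. In every column the global minimizer of the objective approaches the least-squares quintic.}
\label{tab:stairs}
\end{table}

The collapse and the identification of the limit hold for arbitrary datasets, at finite rank and over the whole infinite time horizon. The results are asymptotic in $r$. They concern ranks far above those tried in~\cite{YG15}, and we make no claim about the quasi-Newton solvers used there.

\section{Prior Work}

General results on the benefits of width use regularizers matched to the homogeneity of the features~\cite{HV15}, or features that are homogeneous of degree at most two in their weights~\cite{CB18}. Neither describes weight decay on a product of three or more linear forms. For higher-order tensors, Wang et al.~\cite{WWLMG20} prove that a modified gradient descent benefits from overparametrization, and Yarotsky et al.~\cite{YGG26} classify scaling regimes of gradient flow for large low-rank tensor models.

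Weight decay is known to make the origin a local minimum of models of degree above two, and a large enough penalty causes an abrupt collapse~\cite{ZLM22,Fib26}. Failure at strong decay also appears in the phase diagrams of~\cite{PJLJR26}. The landscape alone does not determine where the flow goes. In our setting $\lambda$ may be arbitrarily small, excellent minimizers exist, and the flow may start arbitrarily far from the origin.

The closest work studies the dynamics in one of two limits. Lewkowycz and Gur-Ari~\cite{LG20} send the width to infinity first. The tangent kernel~\cite{JGH18} of a $k$-homogeneous network then decays like $\exp(-2(k-1)\lambda t)$, and the limiting equation drives the output to zero for every $k\ge2$. This does not settle the long-time behavior at any finite width: as we show, the quadratic part of a Tensor Machine survives at every polynomial rank. Lyu et al.~\cite{LJLDLH24} and Boursier et al.~\cite{BPD25} fix the width and send $\lambda$ to zero. The flow then keeps its fit to the data while it drifts toward solutions of small norm, in line with the view that weight decay ends lazy training and starts feature learning~\cite{KBGP24}.

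The two limits make opposite predictions. To our knowledge, the boundary between them has not been located, and no previous result proves collapse at finite width for all initialization scales. We borrow the lazy-training viewpoint from~\cite{COB19}, the idea of comparing the weights with their freely decaying initial values from~\cite{LG20,LJLDLH24}, and a conservation law from~\cite{DHL18}.

\section{Tensor Machines}

Fix $q\ge3$ and data $(x_a,y_a)\in\reals^d\times\reals$, $a=1,\dots,n$, scaled so that $\|x_a\|\le1$ and $\frac1n\sum_a y_a^2\le1$. A feature of degree $k\ge2$ is a tuple $w=(\omega_1,\dots,\omega_k)\in\reals^{kd}$. It defines the rank-one tensor $\phi(w)=\omega_1\otimes\cdots\otimes\omega_k$. A Tensor Machine is the polynomial
\[
 x\mapsto \omega^0+\sum_{k=1}^q\langle T_k,x^{\otimes k}\rangle,
 \qquad T_1=\theta_1\in\reals^d,\qquad T_k=\sum_{i=1}^r\phi(w_{k,i})\quad(k\ge2).
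\]
We write $\theta_k=(w_{k,i})_{i\le r}$ and $\theta=(\theta_1,\dots,\theta_q)$. Tensors carry the Frobenius norm, and $\reals^n$ carries the inner product $\frac1n\sum_a v_av'_a$.

The intercept $\omega^0$ is not penalized, and we keep it at its optimal value. This amounts to centering. Let $y$ be the centered label vector, and let $A_kT$ be the centered version of $(\langle T,x_a^{\otimes k}\rangle)_{a\le n}$. Then $\|y\|\le1$ and $\|A_k\|\le1$. Up to a factor of two, the objective of~\cite{YG15} with the squared loss is
\[
 \obj(\theta)=\frac12\|\res\|^2+\frac\lambda2\|\theta\|^2,
 \qquad \res=y-f,\qquad f=\sum_{k=1}^qA_kT_k .
\]
We take $0<\lambda\le1$ and study
\[
 \dot\theta=-\nabla\obj(\theta),\qquad \theta(0)=\alpha\xi,
\]
where $\alpha>0$ and $\xi$ is a standard Gaussian vector. Since $\obj$ is coercive, the trajectory is bounded. Bounded gradient trajectories of analytic functions converge~\cite{L84}, so there is a limit $\theta_\infty$, with prediction vector $f_\infty$. We denote by $f^*_j$ the least-squares fit of degree $j$, that is, the orthogonal projection of $y$ onto $\sum_{k\le j}\operatorname{im}A_k$.

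\section{Weight decay and feature growth}

Let $J_k$ be the Jacobian of $\theta_k\mapsto T_k$, and put $K_k=J_kJ_k^*$ and $G_k=A_k^*\res$. By homogeneity $J_k\theta_k=kT_k$, so
\begin{equation}\label{eq:flow}
 \dot\theta_k=J_k^*G_k-\lambda\theta_k,\qquad \dot T_k=K_kG_k-k\lambda T_k .
\end{equation}
Without the loss, all weights would shrink in proportion to $s(t)=\alpha e^{-\lambda t}$. The rescaled features $u_{k,i}=w_{k,i}/s$ start at $\xi_{k,i}$ and obey
\begin{equation}\label{eq:u}
 \dot u_{k,i}=s^{k-2}\,D\phi(u_{k,i})^*G_k .
\end{equation}
Their motion is therefore controlled by
\[
 \ell_k(t)=\int_0^t s^{k-2}\|G_k\|\qquad(2\le k\le q).
\]
All integrals in this paper are with respect to time. While $\ell_k$ is small, $K_k$ is comparable to $\kappa_kI$, where
\[
 \kappa_1=1,\qquad \kappa_k=rs^{2k-2}\quad(k\ge2).
\]

The following heuristic explains the threshold. While $\kappa_k\gg\lambda$, the $r$ features of degree $k$ fit their part of the target jointly. They leave almost no residual, so none of them is pushed to grow. The residual returns when $\kappa_k$ falls to $\lambda$, which happens when $s$ equals
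\[
 s_k=(\lambda/r)^{1/(2k-2)}.
\]
A larger $\alpha$ only postpones this moment. The motion available afterwards is about
\begin{equation}\label{eq:sigma}
 \sigma_k=\frac{s_k^{k-2}}{\lambda}=\frac1{s_k\sqrt{\lambda r}}=\big(r^{k-2}\lambda^k\big)^{-1/(2k-2)} .
\end{equation}
The largest initial feature has norm of order $\sqrt{\ln r}$. So no feature should escape if $\sigma_k(\ln r)^{(k-2)/2}$ is small.

\section{Loss of degree}

Our main result confirms this picture.

\begin{theorem}\label{thm:collapse}
Let $3\le p\le q$. There are a constant $C_*$ depending only on $d$ and $q$, and a constant $r_0$ depending also on the data, such that for $r\ge r_0$ the following holds with probability at least $1-C_*/r$ over $\xi$. For every $\lambda\in(0,1]$ with
\begin{equation}\label{eq:threshold}
 r\ge C_*\,\lambda^{-p/(p-2)}(\ln r)^{p-1}
\end{equation}
and every $\alpha>0$,
\[
 \|w_{k,i}(t)\|\le2e^{-\lambda t}\|w_{k,i}(0)\|\qquad\text{for all }k\ge p,\ i\le r,\ t\ge0 .
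\]
In particular, the trained machine is a polynomial of degree less than $p$.
\end{theorem}

The event does not depend on $\alpha$, so it does not help to choose $\alpha$ after seeing $\xi$. The failure is one of optimization. Once $r\ge d^{q-1}$ the machine can represent every polynomial of degree $q$, and its global minimizers then approach $f_q^*$ as $\lambda\to0$, uniformly in $r$.

The next result identifies the limit. It shows that the exponent $p/(p-2)$ is sharp on every dataset with $f_p^*\ne f_{p-1}^*$.

\begin{theorem}\label{thm:stairs}
Fix $\beta>0$ with $\beta\ne k/(k-2)$ for $3\le k\le q$. Let $p$ be the largest $k\le q$ such that $(k-2)\beta<k$, and let $r=\lceil\lambda^{-\beta}\rceil$. There is $c>0$ such that for all small enough $\lambda$, with probability at least $1-C_*/r$, the following hold for every $\alpha\ge r^{-1/(2q)}$.
\begin{enumerate}
\item[(a)] At some finite time, $\|f-f_q^*\|\le r^{-c}$.
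\item[(b)] The trained machine has degree at most $p$, and $\|f_\infty-f_p^*\|\le r^{-c}$.
\end{enumerate}
\end{theorem}

Finally, condition~\eqref{eq:threshold} cannot be weakened by more than a constant factor.

\begin{theorem}\label{thm:log}
Let $d=1$, $q=p\ge3$ and $\alpha=1$. Take $p+1$ distinct points $x_a\in[-1,1]$ with labels $y_a=x_a^p$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, with probability tending to one as $r\to\infty$, we have $\obj(\theta_\infty)\le\varepsilon$ for every $\lambda$ with $r\le c_\varepsilon\lambda^{-p/(p-2)}(\ln r)^{p-1}$.
\end{theorem}

We do not know whether the logarithmic factor is sharp for every dataset.

The difficulty in the proofs is to bound the path lengths $\ell_k$ uniformly in $\alpha$, while terms of different degrees decay at different rates and may cancel one another on the data. We use the quantity $\sum_k\langle T_k,K_k^{-1}T_k\rangle$, in which all degrees decay at the same rate, and a triangular decomposition of the residual when $s$ is very large. Full proofs are in the appendices.

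\begin{thebibliography}{99}

\bibitem{BPD25} E.~Boursier, S.~Pesme, and R.-A.~Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. In \emph{NeurIPS}, 2025.

\bibitem{CB18} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In \emph{NeurIPS}, 2018.

\bibitem{COB19} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.

\bibitem{DHL18} S.~S.~Du, W.~Hu, and J.~D.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. In \emph{NeurIPS}, 2018.

\bibitem{Fib26} Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. Preprint, arXiv:2612.44264.

\bibitem{HV15} B.~D.~Haeffele and R.~Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

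\bibitem{JGH18} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem{J97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KK12} P.~Kar and H.~Karnick. Random feature maps for dot product kernels. In \emph{AISTATS}, 2012.

\bibitem{KBGP24} T.~Kumar, B.~Bordelon, S.~J.~Gershman, and C.~Pehlevan. Grokking as the transition from lazy to rich training dynamics. In \emph{ICLR}, 2024.

\bibitem{LG20} A.~Lewkowycz and G.~Gur-Ari. On the training dynamics of deep networks with $L_2$ regularization. In \emph{NeurIPS}, 2020.

\bibitem{L84} S.~\L{}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984.

\bibitem{LJLDLH24} K.~Lyu, J.~Jin, Z.~Li, S.~S.~Du, J.~D.~Lee, and W.~Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. In \emph{ICLR}, 2024.

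\bibitem{PJLJR26} L.~Pracher, P.~de~Jong, O.~Lieshaus, A.~Jeffares, and S.~Rulands. A spectral theory of grokking: weight decay induces feature learning. arXiv:2609.26679, 2026.

\bibitem{WWLMG20} X.~Wang, C.~Wu, J.~D.~Lee, T.~Ma, and R.~Ge. Beyond lazy training for over-parameterized tensor decomposition. In \emph{NeurIPS}, 2020.

\bibitem{YG15} J.~Yang and A.~Gittens. Tensor machines for learning target-specific polynomial features. arXiv:1504.01697, 2015.

\bibitem{YGG26} D.~Yarotsky, E.~Golikov, and Y.~Gusev. Gradient flow through diagram expansions: learning regimes and explicit solutions. arXiv:2602.04548, 2026.

\bibitem{ZLM22} L.~Ziyin, B.~Li, and X.~Meng. Exact solutions of a deep linear network. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:collapse}}\label{app:A}

Put $L=\ln r$. Throughout this appendix $r^{-b}\le\lambda\le1$ for a fixed $b>0$; under~\eqref{eq:threshold} we may take $b=1$. The positive constants $C$ and $c$ may change from line to line and depend only on $d$, $q$ and $b$. We assume that $r$ is large in terms of these quantities and the data.

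We work on the event that $\|\xi_1\|\le C\sqrt L$ and, for $2\le k\le q$ and $0\le j\le3q$,
\begin{equation}\label{eq:event}
\begin{gathered}
 \max_i\|\xi_{k,i}\|\le C\sqrt L,\qquad \sum_i\|\xi_{k,i}\|^j\le Cr,\\
 \sum_iD\phi(\xi_{k,i})D\phi(\xi_{k,i})^*\succeq rI,\qquad
 \Big\|\sum_i\phi(\xi_{k,i})\Big\|\le C\sqrt r\,L^q .
\end{gathered}
\end{equation}
This event has probability at least $1-C/r$. The first bound follows from Gaussian tails. The second and third follow from Chebyshev's inequality, since each matrix $D\phi(\xi_{k,i})D\phi(\xi_{k,i})^*$ has mean $kI$. For the last, each entry $X$ of the sum is a Gaussian polynomial of degree $k$ with $\|X\|_{2}=\sqrt r$. Hypercontractivity gives $\|X\|_{m}\le m^{k/2}\|X\|_2$ for $m\ge2$~\cite[Chapter~5]{J97}, and we apply Markov's inequality with $m=L$. The rest of the argument is deterministic.

Let $V=\sum_k\|\theta_k\|^2/k$. By~\eqref{eq:flow},
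\begin{equation}\label{eq:Vdot}
 \dot V=-2\lambda V+2\langle f,\res\rangle,\qquad
 2\langle f,\res\rangle=\|y\|^2-\|f\|^2-\|\res\|^2\le1-\|\res\|^2 .
\end{equation}
Integrating the derivative of $V/s^2$ gives, for all $t$,
\begin{equation}\label{eq:V}
 \frac{V(t)}{s(t)^2}+\int_0^t\frac{\|\res\|^2}{s^2}\le Cr+\frac1{\lambda s(t)^2}.
\end{equation}

\begin{lemma}\label{lem:lazy}
There is $\eta=\eta(d,q)\in(0,1]$ with the following property. If $k\ge2$ and $L^{(k-2)/2}\ell_k(t)\le\eta$, then on $[0,t]$ we have $\|u_{k,i}\|\le2\|\xi_{k,i}\|$ for all $i$, and
\[
 \frac12I\preceq\frac{K_k}{\kappa_k}\preceq CI,\qquad
 \Big\|\frac{d}{dt}\frac{K_k}{\kappa_k}\Big\|\le C\dot\ell_k,\qquad
 \|T_k\|\le Cs^k\big(\sqrt r\,L^q+r\ell_k\big).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:u}, $\|\dot u_{k,i}\|\le C\|u_{k,i}\|^{k-1}\dot\ell_k$. As long as $\|u_{k,i}\|\le2\|\xi_{k,i}\|$, this gives
\[
\|u_{k,i}-\xi_{k,i}\|\le C\|\xi_{k,i}\|^{k-1}\ell_k\le C\eta\|\xi_{k,i}\|,
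\]
so the first claim holds for small $\eta$. The matrix $K_k/\kappa_k=\frac1r\sum_iD\phi(u_{k,i})D\phi(u_{k,i})^*$ starts between $I$ and $CI$. Its derivative has norm at most $\frac Cr\sum_i\|\xi_{k,i}\|^{3k-4}\dot\ell_k\le C\dot\ell_k$. This gives the bounds on $K_k$ for small $\eta$. Finally, $\frac d{dt}(T_k/s^k)=K_kG_k/s^k$ has norm at most $Cr\dot\ell_k$. \qed
\end{proof}

We say that the flow is \emph{lazy up to time $t$} if $L^{(k-2)/2}\ell_k(t)\le\eta$ for all $2\le k\le q$. By continuity, laziness extends across any interval on which it implies the same inequalities with $\eta/2$ in place of $\eta$. Let $t_0\ge0$ be the first time at which $s\le r/\lambda$. Theorem~\ref{thm:collapse} follows from the next estimate.

\begin{theorem}\label{thm:phase}
The flow is lazy up to time $t_0$. If it is lazy up to a time $t\ge t_0$ with $s(t)\ge1/r$, then at time $t$,
\begin{gather}
 \ell_k\le\frac{L^{q+3}}{\sqrt r}+\frac{C}{s\sqrt{\lambda r}}\qquad(2\le k\le q),\label{eq:phase1}\\
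 \sum_{k=1}^q\frac{\|T_k\|^2}{\kappa_ks^2}+\int_{t_0}^t\frac{\|\res\|^2}{s^2}\le C\Big(L^{2q+2}+\frac1{\lambda s^2}\Big).\label{eq:phase2}
\end{gather}
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:collapse}]
Put $\delta=C_*^{-1/4}$, with $C_*\ge1$ to be chosen large. We first note that
\begin{equation}\label{eq:small}
 L^{(k-2)/2}\sigma_k\le\delta\qquad(p\le k\le q).
\end{equation}
For $k=p$ this follows from~\eqref{eq:threshold} and~\eqref{eq:sigma}. For $k>p$ it holds for large $r$, because $\lambda\ge r^{-(p-2)/p}$ gives $r^{k-2}\lambda^k\ge r^{2(k-p)/p}$.

We use the following observation twice. Suppose that $k\ge3$ and that $\int_\tau^{t'}\|\res\|^2/s^2\le N/(\lambda s(t')^2)$ for all $t'\in[\tau,t]$. Then
\begin{equation}\label{eq:tail}
 \ell_k(t)-\ell_k(\tau)\le C\sqrt N\,s(\tau)^{k-2}/\lambda .
\end{equation}
Indeed, on a subinterval of length at most $1/\lambda$ we have $\int\|\res\|^2\le CN/\lambda$, so $\int\|G_k\|\le C\sqrt N/\lambda$. The factor $s^{k-2}$ decreases geometrically over consecutive intervals of length $1/\lambda$.

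Let $\Lambda=L^{p-3}/\delta$, and let $t_1\ge t_0$ be the first time at which $\lambda rs^2\le\Lambda$. We claim that $L^{(k-2)/2}\ell_k(t_1)\le\eta/2$ for all $k\ge2$. We may assume $t_1>0$, so that $\lambda rs^2\ge\Lambda$ and $s\ge1/r$ on $[0,t_1]$. Suppose the flow is lazy up to $t\in[t_0,t_1]$. For $k<p$, \eqref{eq:phase1} gives
\[
 L^{(k-2)/2}\ell_k(t)\le o(1)+CL^{(p-3)/2}/\sqrt\Lambda=o(1)+C\sqrt\delta ,
\]
where $o(1)$ refers to $r\to\infty$. For $k\ge p$, split the integral $\ell_k(t)$ where $s=s_k$. By~\eqref{eq:phase1} and~\eqref{eq:sigma}, the part with $s\ge s_k$ is at most $L^{q+3}/\sqrt r+C\sigma_k$. Where $s\le s_k$ we have $1/(\lambda s^2)\ge r^{1/q}\ge L^{2q+2}$. By~\eqref{eq:phase2} we can then apply~\eqref{eq:tail} with $N=C$, and the remaining part is at most $C\sigma_k$. Hence $L^{(k-2)/2}\ell_k(t)\le o(1)+C\delta$ by~\eqref{eq:small}. The claim follows once $\delta$ is small in terms of $d$ and $q$.

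After $t_1$ the lower degrees need not remain lazy, so we use~\eqref{eq:V}. Since now $r\le\Lambda/(\lambda s^2)$, it allows us to apply~\eqref{eq:tail} with $\tau=t_1$ and $N=C\Lambda$. For $k\ge p$ this gives
\[
 \ell_k(\infty)-\ell_k(t_1)\le\frac{C\sqrt\Lambda}{\lambda}\Big(\frac{\Lambda}{\lambda r}\Big)^{(k-2)/2}
 =C\big(\sqrt\Lambda\,\sigma_k\big)^{k-1}\le C\Big(\frac\delta L\Big)^{(k-1)/2}.
\]
So $L^{(k-2)/2}\ell_k(\infty)\le\eta$ for all $k\ge p$, and Lemma~\ref{lem:lazy} completes the proof. \qed
\end{proof}

The proof of Theorem~\ref{thm:phase} needs two lemmas. The first handles the interval $[0,t_0]$, which can be arbitrarily long.

\begin{lemma}\label{lem:large}
At time $t_0$ we have $\ell_k\le L^{q+1}/\sqrt r$ for $k\ge2$, and $\|T_k\|\le CL^{q+1}s\sqrt{\kappa_k}$ for $k\ge1$.
\end{lemma}

\begin{proof}
If $t_0=0$ this follows from~\eqref{eq:event}. Otherwise $s\ge r/\lambda$ on $[0,t_0]$. Suppose the flow is lazy up to $t\le t_0$.

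Let $U_k=\sum_{j\ge k}\operatorname{im}A_j$ and $U_{q+1}=\{0\}$. Let $Q_k$ be the orthogonal projection onto $U_k\cap U_{k+1}^\perp$, and put $\res_k=Q_k\res$. Then $Q_kA_j=0$ for $j>k$, and $G_j=\sum_{i\ge j}A_j^*\res_i$. A vector in the range of $Q_k$ that is annihilated by $A_k^*$ is orthogonal to $U_k$, and is therefore zero. So there is $\mu>0$, depending on the data, with $\|A_k^*v\|\ge\mu\|v\|$ on the range of $Q_k$. By~\eqref{eq:flow},
\begin{equation}\label{eq:ek}
 \dot\res_k+k\lambda\res_k=-\sum_{j\le k}\sum_{i\ge j}Q_kA_jK_jA_j^*\res_i
 +\lambda Q_k\Big(ky-\sum_{j<k}(k-j)A_jT_j\Big).
\end{equation}
Put $z_k=\res_k/(s\sqrt{\kappa_k})$ and $v_k=\kappa_k\|z_k\|$. Since $s\sqrt{\kappa_k}$ is proportional to $e^{-k\lambda t}$, dividing~\eqref{eq:ek} by it gives an expression for $\dot z_k$.

The term $i=j=k$ contributes at most $-\mu^2v_k/2$ to $\frac d{dt}\|z_k\|$. Every other term of the double sum has norm at most $C\kappa_jv_i/\sqrt{\kappa_k\kappa_i}\le Cv_i/r$, because $\kappa_{j+1}\ge r^2\kappa_j$. We also have $\|T_j\|\le Crs^j$, by Lemma~\ref{lem:lazy} for $j\ge2$ and by~\eqref{eq:V} for $j=1$. Thus, almost everywhere,
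\[
 \frac d{dt}\|z_k\|\le-\frac{\mu^2}2v_k+\frac Cr\sum_iv_i+\frac{C\lambda\sqrt r}{s}.
\]
The last term has integral at most $C$ over $[0,t_0]$, and $\|z_k(0)\|\le CL^q$ by~\eqref{eq:event}. Summing over $k$ and integrating gives, for large $r$,
\[
 \int_0^t\sum_kv_k\le C\mu^{-2}L^q\le L^{q+1}.
\]
Now $\sqrt{\kappa_k}\|G_k\|/s\le\sum_{i\ge k}v_i$. For $k\ge2$ the left side equals $\sqrt r\,\dot\ell_k$. Hence laziness extends to $t_0$, the bound on $\ell_k$ holds, and Lemma~\ref{lem:lazy} bounds $T_k$. For $k=1$ the left side equals $\|\frac d{dt}(T_1/s)\|$, which bounds $T_1$. \qed
\end{proof}

The second lemma turns two energy inequalities into a bound on path length.

\begin{lemma}\label{lem:ode}
Suppose $1/r\le s\le r/\lambda$ on $[\tau,t]$. Let $Z,F,h,B,a$ be nonnegative functions on this interval with $\int a\le C$, $F(\tau)\le r^C$ and
\[
 \dot Z\le(a-2\lambda)Z-F+B,\qquad \dot F\le-\tfrac12h^2+C\lambda(\lambda Z+B).
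\]
Put $R(t')=1+Z(\tau)/s(\tau)^2+\int_\tau^{t'}B/s^2$. Then
\begin{equation}\label{eq:ode}
 \frac{Z(t)}{s(t)^2}+\int_\tau^t\frac F{s^2}\le CR(t),\qquad
 \int_\tau^t\frac hs\le CL^{3/2}\sqrt{R(t)} .
\end{equation}
If $B\equiv1$, then also $\int_\tau^th/s\le CL^{3/2}\sqrt{R(\tau)}+C/(s(t)\sqrt\lambda)$.
\end{lemma}

\begin{proof}
The function $Y=Z/s^2+\int_\tau F/s^2$ satisfies $\dot Y\le aY+B/s^2$. Gr\"onwall's inequality gives the first bound, at every time in $[\tau,t]$.

Let $m(t')=m_0+\int_\tau^{t'}s^{-2}$, where $m_0=\min\{(1+F(\tau))^{-1},s(\tau)^{-2}\}$. Then $\lambda m\le2/s^2=2\dot m$, so
\[
 \frac d{dt}(mF)\le\frac F{s^2}-\frac12mh^2+C\,\frac{\lambda Z+B}{s^2}.
\]
Integrating and using the first bound, we get
\[
 \int_\tau^{t'}mh^2\le CH(t'),\qquad\text{where}\quad H(t')=R(t')+\lambda\int_\tau^{t'}R .
\]
Cut $[\tau,t]$ at the times when $m$ equals $2m_0,4m_0,\dots$. There are at most $CL$ pieces, because $r^{-C}\le m\le r^C$. On a piece that ends at $t'$, the Cauchy--Schwarz inequality gives
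\[
 \int\frac hs\le\Big(\int mh^2\Big)^{1/2}\Big(\int\frac{\dot m}m\Big)^{1/2}\le C\sqrt{H(t')} .
\]
Since $\lambda(t-\tau)\le CL$, we have $H\le CLR$, which proves the second bound. If $B\equiv1$, then $R\le R(\tau)+m$ and $\lambda\int_\tau m\le2m$, so $H\le C(LR(\tau)+m)$. The values of $\sqrt m$ at the ends of the pieces sum to at most $C\sqrt{m(t)}\le C/(s(t)\sqrt\lambda)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:phase}]
Laziness up to $t_0$ follows from Lemma~\ref{lem:large}. For later use we do the main computation relative to arbitrary fixed tensors $T_k^*$. Put $\Delta_k=T_k-T_k^*$, $f^*=\sum_kA_kT_k^*$ and
\[
 Z=\sum_{k=1}^q\langle\Delta_k,K_k^{-1}\Delta_k\rangle,\qquad
 M^2=\sum_{k=1}^q\frac{\|T_k^*\|^2}{\kappa_k},\qquad \ell=\sum_{k=2}^q\ell_k .
\]
By~\eqref{eq:flow}, $\dot\Delta_k=K_kG_k-k\lambda\Delta_k-k\lambda T_k^*$. While the flow is lazy, Lemma~\ref{lem:lazy} and $K_1=I$ give $\frac d{dt}K_k^{-1}\preceq((2k-2)\lambda+C\dot\ell)K_k^{-1}$. The rates $-2k\lambda$ and $(2k-2)\lambda$ add up to $-2\lambda$ in every degree. Hence
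\begin{equation}\label{eq:Z}
 \dot Z\le(C\dot\ell-2\lambda)Z+2\langle f-f^*,\res\rangle+C\lambda M\sqrt Z .
\end{equation}
Let $g=(J_k^*G_k)_{k\le q}$ and $h=\|g\|$. The lower bound on $K_k$ gives
\begin{equation}\label{eq:speed}
 \sqrt r\,\dot\ell_k=\sqrt{\kappa_k}\,\|G_k\|/s\le\sqrt2\,h/s\qquad(k\ge2).
\end{equation}

Now take $T_k^*=0$ and $F=\frac12\|\res\|^2$. By~\eqref{eq:Z} and~\eqref{eq:Vdot}, $\dot Z\le(C\dot\ell-2\lambda)Z-F+1$. Also
\[
 \dot F=-h^2+\lambda\sum_kk\langle G_k,T_k\rangle\le-h^2+q\lambda h\sqrt Z\le-\tfrac12h^2+C\lambda^2Z .
\]
Apply Lemma~\ref{lem:ode} with $\tau=t_0$, $a=C\dot\ell$ and $B\equiv1$. By Lemma~\ref{lem:large}, $F(t_0)\le r^C$ and $R(t_0)\le CL^{2q+2}$. The first bound in~\eqref{eq:ode} gives~\eqref{eq:phase2}. The last bound of Lemma~\ref{lem:ode}, together with~\eqref{eq:speed} and the bound on $\ell_k(t_0)$, gives~\eqref{eq:phase1}. \qed
\end{proof}

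\section{Proof of Theorem~\ref{thm:stairs}}

We use Appendix~\ref{app:A} with $b=1/\beta$. Constants may now depend on the data and on $\beta$.

\paragraph{Comparison with a least-squares fit.}
Fix $j\in\{p,q\}$. Choose tensors $T_k^*$, zero for $k>j$, such that $f^*=f_j^*$, and define $Z$ and $M$ as above. Put
\[
 \res^*=y-f^*,\qquad F=\tfrac12\|f-f^*\|^2,\qquad
 \bar\kappa=\sum_{k>j}\kappa_k,\qquad \rho^2=\bar\kappa+\lambda^2M^2 .
\]
Suppose that $t_0\le\tau\le t$, that $s(t)\ge1/r$, and that the flow is lazy up to $t$. Since $A_k^*\res^*=0$ for $k\le j$,
\[
 2\langle f-f^*,\res\rangle=-4F+2\sum_{k>j}\langle\Delta_k,A_k^*\res^*\rangle\le-4F+C\sqrt{\bar\kappa Z}.
\]
We insert this in~\eqref{eq:Z} and use $C\rho\sqrt Z\le\lambda Z/L+B$, where $B=C'L\rho^2/\lambda$ for a constant $C'\ge1$. This gives
\[
 \dot Z\le(C\dot\ell+\lambda/L-2\lambda)Z-F+B .
\]
Next let $g'=(J_k^*A_k^*(f^*-f))_{k\le q}$, so that $\|g-g'\|\le C\sqrt{\bar\kappa}$. By~\eqref{eq:flow},
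\begin{align*}
 \dot F&=-\langle g',g\rangle+\lambda\sum_kk\langle A_k^*(f^*-f),T_k\rangle\\
 &\le-h^2+C\rho h+C\lambda(h+\rho)(\sqrt Z+M)\le-\tfrac12h^2+C\lambda(\lambda Z+B).
\end{align*}
By~\eqref{eq:phase2}, $F(\tau)\le r^C$. So Lemma~\ref{lem:ode} applies with $a=C\dot\ell+\lambda/L$. With~\eqref{eq:speed}, it yields
\begin{equation}\label{eq:cmp1}
 \ell_k(t)\le\ell_k(\tau)+CL^{3/2}\sqrt{R(t)/r},\qquad Z(t)\le Cs(t)^2R(t),
\end{equation}
and, if $t\ge\tau+1/\lambda$,
\begin{equation}\label{eq:cmp2}
 \min_{[t-1/\lambda,\,t]}F\le C\lambda s(t)^2R(t).
\end{equation}
The function $M^2/s^2$ is a sum of exponentials that grow at rates at least $2\lambda$. Therefore
\begin{equation}\label{eq:R}
 R(t)\le CL\bigg(1+\sum_k\frac{\|T_k(\tau)\|^2}{\kappa_k(\tau)s(\tau)^2}+\frac{M(t)^2}{s(t)^2}+\int_\tau^t\frac{\bar\kappa}{\lambda s^2}\bigg).
\end{equation}
The function $R$ is nondecreasing, and~\eqref{eq:R} requires laziness only up to $\tau$.

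\paragraph{Part (a).}
Take $j=q$ and $\tau=t_0$, so that $\bar\kappa=0$. Define $t'$ by $s(t')^2=r^{-1/(q-1)}$. Since $s(t_0)\ge r^{-1/(2q)}$, we have $t'\ge t_0+1/\lambda$. At time $t'$ every $\kappa_k$ is at least $1$, so $M\le C$. Lemma~\ref{lem:large} and~\eqref{eq:R} give $R(t')\le CL/s(t')^2\le CL\sqrt r$. By~\eqref{eq:cmp1}, laziness extends to $t'$. By~\eqref{eq:cmp2}, $F\le C\lambda L\le r^{-c}$ at some time.

\paragraph{Part (b).}
Take $j=p$, and note that $p\ge2$. The choice of $p$ gives $\lambda r^{1-2/p}\le r^{-c}$.

If $p=q$, let $\tau=t_0$. If $p<q$, then $\lambda r^{1-2/(p+1)}\ge r^c$, so $\sigma_{p+1}\le r^{-c}$ and $\lambda r\ge r^c$. Theorem~\ref{thm:collapse} then shows that the limit has degree at most $p$. In this case let $\tau\ge t_0$ be the time at which $s=s_{p+1}$; it exists because $s_{p+1}\le r^{-1/(2q)}$. We have $s_{p+1}\ge1/r$, so by~\eqref{eq:phase1} and~\eqref{eq:sigma} the flow is lazy up to $\tau$. Also $rs_{p+1}^p=\sqrt{\lambda r}$ and $\int_\tau^\infty\bar\kappa/(\lambda s^2)\le C/(\lambda s_{p+1}^2)=Cr\sigma_{p+1}^2$.

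Using Lemma~\ref{lem:large} in the first case and Theorem~\ref{thm:phase} in the second, we obtain at time $\tau$
\[
 \ell_k\le r^{-c},\qquad rs^p\ge r^c,\qquad
 \sum_k\frac{\|T_k\|^2}{\kappa_ks^2}+\int_\tau^\infty\frac{\bar\kappa}{\lambda s^2}\le r^{1-c}.
\]
Define $t'$ by $rs(t')^p=r^\gamma$, with $\gamma\in(0,1)$ a small constant. Then $t'\ge\tau+1/\lambda$, $1/r\le s(t')\le1$, and
\[
 \lambda rs(t')^2=\lambda r^{1-2/p}\,r^{2\gamma/p}\le r^{-c}.
\]
At time $t'$ we have $M^2/s^2\le C(s^{-2}+r^{-1}s^{-2p})\le Cr^{1-\gamma}$. So $R(t')\le r^{1-c}$ by~\eqref{eq:R}, and by~\eqref{eq:cmp1} laziness extends to $t'$.

By~\eqref{eq:cmp2} there is a time in $[t'-1/\lambda,t']$ at which $F\le r^{-c}$. At that time $\sum_{k\ge2}\|\theta_k\|^2\le Crs^2$ by Lemma~\ref{lem:lazy}, and $\|\theta_1\|^2\le2Z+C\le Crs^2$ by~\eqref{eq:cmp1}. Hence $\obj\le\frac12\|\res^*\|^2+r^{-c}$ at that time. The objective is nonincreasing and the limit has degree at most $p$, so
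\[
 \tfrac12\|\res^*\|^2+\tfrac12\|f_\infty-f_p^*\|^2\le\obj(\theta_\infty)\le\tfrac12\|\res^*\|^2+r^{-c}.
\]
This proves part (b). \qed

\section{Proof of Theorem~\ref{thm:log}}

Here $T_k$, $G_k$ and $K_k$ are scalars, and constants depend on $p$ and the points $x_a$. Every probabilistic statement below concerns $\xi$ alone and holds with probability tending to one. We also assume~\eqref{eq:event}.

The map $T=(T_1,\dots,T_p)\mapsto f$ is injective and sends $T^*=(0,\dots,0,1)$ to $y$. So $\|\res\|$, $\|T-T^*\|$ and $\|(G_k)_k\|$ are comparable. Put $\nu=(L^{p-1}/r)^{(p-2)/p}$. The hypothesis says that $\lambda\le\delta\nu$, where $\delta=c_\varepsilon^{(p-2)/p}$ is as small as we wish.

\paragraph{A lower bound on the kernels.}
By~\eqref{eq:u}, the squares of all coordinates of $u_{k,i}$ have the same derivative. Their differences are therefore conserved, as in~\cite{DHL18}. Write $\zeta=\xi_{k,i}$, and let $j_0$ index the coordinate of $\zeta$ of least modulus. Then $\|\nabla\phi(u_{k,i})\|^2\ge\prod_{j\ne j_0}(\zeta_j^2-\zeta_{j_0}^2)$ at all times. By the law of large numbers,
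\begin{equation}\label{eq:K1}
 K_k\ge c\,rs^{2k-2}\qquad(2\le k\le p,\ t\ge0).
\end{equation}

\paragraph{The largest features limit the motion of the others.}
Let $\Gamma(t)=\int_0^ts^{p-2}G_p$. Then $u_{p,i}(t)=\Psi_i(\Gamma(t))$, where $\Psi_i'=\nabla\phi(\Psi_i)$ and $\Psi_i(0)=\xi_{p,i}$. Since $u_{p,i}(t)$ is finite for all $t$, the function $\Gamma$ never reaches a blow-up time of any $\Psi_i$.

All coordinates of a given $\xi_{p,i}$ exceed $\sqrt{L/p}$ with probability at least $cr^{-1/2}L^{-p/2}$, so this happens for some $i$. The smallest coordinate $v$ of that $\Psi_i$ satisfies $v'\ge v^{p-1}$, so $\Psi_i$ blows up by time $CL^{-(p-2)/2}$. Reversing the sign of the first coordinate reverses time, so by the same argument another $\Psi_i$ blows up as quickly in the negative direction. Hence $|\Gamma(t)|\le CL^{-(p-2)/2}$ for all $t$.

We claim that, at all times,
\begin{equation}\label{eq:TK}
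 |T_p|\le CL^{-\frac{p-2}2}\,r^{\frac{p-2}{2p-2}}\,K_p^{\frac p{2p-2}}=C\,(K_p/\nu)^{\frac p{2p-2}} .
\end{equation}
Call a feature small if $\|\xi_{p,i}\|\le c_1\sqrt L$. If $c_1$ is a small enough constant, the bound on $\Gamma$ keeps every small feature within $\|u_{p,i}\|\le2\|\xi_{p,i}\|$. Then
\[
|\phi(u_{p,i})-\phi(\xi_{p,i})|\le C\|\xi_{p,i}\|^{2p-2}L^{-(p-2)/2}.
\]
The sum of $\phi(\xi_{p,i})$ over the small features has mean zero and variance at most $r$, so its modulus is at most $r^{2/3}$. The small features thus contribute at most $Crs^pL^{-(p-2)/2}$ to $|T_p|$. By~\eqref{eq:K1}, this is bounded as in~\eqref{eq:TK}.

By Markov's inequality there are at most $r^{1-c}$ other features. The inequality of arithmetic and geometric means gives $\|\nabla\phi(w)\|^2\ge|\phi(w)|^{(2p-2)/p}$. By H\"older's inequality these features contribute at most $(r^{1-c})^{\frac{p-2}{2p-2}}K_p^{\frac p{2p-2}}$. This proves~\eqref{eq:TK}.

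Choose $c_2>0$ so that $\|\res\|\le c_2$ implies $T_p\ge1/2$. By~\eqref{eq:TK}, it then also implies $K_p\ge c\nu$.

\paragraph{The residual stays small.}
Define $t'$ by $s(t')^2=1/(\nu r)$. Then $s(t')\to0$ and $t'\ge1/\lambda$. For $t\le t'$ and $2\le k<p$, \eqref{eq:K1} gives
\[
 K_k/\nu\ge c\,r^2(\nu r)^{-(p-1)}\ge c\,r^{2/p}L^{-C}\ge1 .
\]
Also $K_1=1\ge\nu$. From $\frac12\frac d{dt}\|\res\|^2=-\sum_kK_kG_k^2+\lambda\sum_kkG_kT_k$ we get, almost everywhere,
\[
 \frac d{dt}\|\res\|\le-c\,\big(\min_kK_k\big)\|\res\|+C\lambda(1+\|\res\|).
\]
On $[0,1/\lambda]$ we have $\min_kK_k\ge1$ by~\eqref{eq:K1}. Since $\|\res(0)\|\le Cr$ and $\lambda\le r^{-c}$, it follows that $\|\res(1/\lambda)\|=o(1)$. On $[1/\lambda,t']$ the derivative is at most $-c\nu\|\res\|+C\delta\nu$ whenever $\|\res\|\le c_2$. For small $\delta$ and large $r$, therefore, $\|\res\|\le C\delta$ on this whole interval.

Finally, $2\langle f,\res\rangle\le\min\{1,2\|\res\|\}$. Integrating~\eqref{eq:Vdot} over the two intervals gives
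\[
 \lambda V(t')\le C\lambda rs(t')^2+Cs(t')^2+C\delta\le C\delta+o(1).
\]
Hence $\obj(\theta_\infty)\le\obj(\theta(t'))\le C\delta+o(1)$, which is at most $\varepsilon$ for small $\delta$ and large $r$. \qed

\end{document}
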